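\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{routine}[theorem]{Routine}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\dspace}{\mathcal D}
\newcommand{\risk}{\mathcal E_{n,k}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pinit}{P_{\mathrm{init}}}
\newcommand{\Ppred}{P_{\mathrm{pred}}}
\newcommand{\Pobs}{P_{\mathrm{obs}}}
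\newcommand{\Pup}{P_{\mathrm{update}}}

\title{A Discrepancy-based Approach to Sampling\\ Data-Consistent Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a method for sampling the solution of a data-consistent inverse (DCI)
problem without estimating a density. From $n$ model evaluations and $n$
observations it selects $k$ of the evaluated parameters, where $k$ is at most a
fixed fraction of $n$. The error is the Kullback--Leibler divergence of their
joint law from that of $k$ independent draws from the updated distribution. We
assume predictability, and that the logarithm of the observed-to-predicted ratio
lies, up to a constant, in a known, separable, uniformly bounded class. The model,
the data space and the predicted distribution are otherwise arbitrary. Up to
logarithmic factors, the error is at most $k/n$ times the hereditary discrepancy
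of the class on $n$ points. For symmetric convex classes bounded by one, we also
prove a determinant lower bound for all rules that see only model outputs and
observations. The two bounds give the minimax error, up to logarithmic factors,
for two classes of discontinuous log-ratios on $[0,1]^d$. It is $k/n$ for bounded
Hardy--Krause variation in every fixed dimension, and $k\,n^{-(d+1)/(2d)}$ for
threshold networks with bounded total weight when $d\ge2$. Both rates are
polynomially faster than the rates at which such functions can be estimated.
\end{abstract}

\section{Introduction}

When the variability in a data set comes from variability in the inputs of a
model, the natural unknown is a probability measure on those inputs.
Data-consistent inversion (DCI) produces one by re-weighting an initial measure so
that its push-forward is the observed measure \cite{BJW}. The result, called the
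update, is mostly used through samples. We would like these samples to behave as
independent draws from the update, because every statistical procedure then applies
to them unchanged. The weight that defines the update is a ratio of two measures,
and both are known only through samples. In this work we ask how many nearly
independent draws from the update can be obtained from a given budget, and which
property of the ratio controls that number.

\subsection{Comparison to related work}

The density-based method \cite{BJW} estimates the ratio and applies rejection
sampling, so each accepted sample inherits the estimation error. Bergstrom, Butler
and Wildey \cite{BBW}, building on \cite{AAW}, avoid densities. They fit a weighted
empirical distribution function (EDF) to the observations by a quadratic program
and distribute the weights by binning. Their convergence statements concern
probabilities of certain events and carry no rate. Their work raises the question
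of what can be gained by comparing distribution functions instead of estimating
densities, and that question is our starting point.

Selection from a proposal sample is well understood when the ratio can be evaluated
\cite{BP}. An unknown source on a finite set of attributes is treated in
\cite{JADK}. That sampling can be easier than learning is also the theme of sample
amplification \cite{AGSV}. The algorithms closest to ours are the self-balancing
walk \cite{ALS} and online thinning \cite{DFGR,SV,EJJ,Lei}. In particular, Smirnov
and Vershynin \cite{SV} align two samples from one distribution by a random walk
started in its stationary law. These works aim at a small discrepancy. Here the two
distributions differ in an unknown way, and the aim is the joint law of the retained
points. We know of no published bound for this problem over a general class of
ratios.

Several ingredients are borrowed. Lemma~\ref{lem:burke} is a vector version of
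Burke's theorem on the output of a queue \cite{Burke}. Our potential combines the
$K$-norm mechanism \cite{HT} and the correlated Gaussian mechanism \cite{NTZ} from
differential privacy. The relations between discrepancy, factorization and
determinants come from \cite{LSV,MNT,DNTT}. The lower bound combines a score attack
\cite{BUV,CWZ} with moment matching \cite{LNS}.

\subsection{Contributions}

Assume that the ratio is at most a known constant and that its logarithm lies, up
to a constant, in a known, separable, uniformly bounded class $\F$. Our algorithm
accepts a predicted sample with a probability determined by how much it reduces a
randomly perturbed discrepancy between the observed and accepted samples. For $k$
up to a fixed fraction of $n$, the main result (Theorem~\ref{thm:upper}) gives
\[
 \KL\bigl(\text{law of the $k$ selected parameters}\ \big\|\ \Pup^{\otimes k}\bigr)
 \ \lesssim\ \frac kn\,\disc_n(\F)\,\log^4 n .
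\]
Here $\disc_n(\F)$ is the worst-case size of $\sup_{f\in\F}|\sum_t\pm f(z_t)|$ over
at most $n$ points, with the \emph{best} signs. The analogous general bound for
estimation uses \emph{random} signs, that is, Rademacher complexity. No smoothness,
dimension or dominating measure enters the theorem.

Theorem~\ref{thm:lower} is a lower bound for symmetric convex classes bounded by
one. It holds for all rules that see only model outputs and observations, when the
allowed bound on the ratio is at least $e^2$. Up to logarithms, it matches the
displayed bound for log-ratios of bounded Hardy--Krause variation and for threshold
networks. It matches a second form of the upper bound for every such class of
type~2, and for every such class once its amplitude is scaled to $n^{-1/2}$. We do
not prove that the bounds match for every class at fixed amplitude.

\subsection{Organization}

Section~\ref{sec:dci} formulates the problem and Section~\ref{sec:method} describes
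the method. The general bounds are stated in Section~\ref{sec:theory} and applied in
Section~\ref{sec:apps}. Section~\ref{sec:conc} concludes, and the appendices contain
the proofs.

\section{Data-Consistent Inversion (DCI)}\label{sec:dci}

\subsection{Terminology and notation}

Let $Q:\Lambda\to\dspace$ be a measurable map from a parameter space to a data space
whose points are measurable. An initial probability measure $\Pinit$ on $\Lambda$
has push-forward $\Ppred$. Given an observed measure $\Pobs\ll\Ppred$, put
\[
 r=\frac{d\Pobs}{d\Ppred},\qquad d\Pup(\lambda)=r(Q(\lambda))\,d\Pinit(\lambda).
\]
This is the update of \cite{BJW}, and its push-forward is $\Pobs$.

\begin{assumption}[Predictability]\label{ass:pred}
For a known constant $C\ge1$, we have $r\le C$ almost everywhere with respect to
$\Ppred$.
\end{assumption}

\begin{assumption}[Ratio class]\label{ass:class}
We have $\log r=f+c_f$ for a constant $c_f$ and some $f$ in a known class $\F$ of
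measurable functions on $\dspace$. The amplitude $b=\sup_{f\in\F}\sup_z|f(z)|$ is
positive and finite, and all members of $\F$ vanish at a common point $z_0$. The
class is separable: it has a countable subclass whose restrictions to each finite
set are dense in those of $\F$.
\end{assumption}

Vanishing at $z_0$ is only a normalization, since $f$ can be replaced by
$f-f(z_0)$. As $r$ integrates to one, $|c_f|\le b$.

Throughout, $n\ge3$, $|\cdot|$ is the Euclidean norm, $e_t$ is a coordinate vector,
$\one$ is the vector of ones, and $\preceq$ is the componentwise order. The letters
$c,c_1,c_2$ denote positive absolute constants, and $A$ denotes a constant depending
only on $C$. The values of $c$ and $A$ may change from line to line, and a subscript
$d$ allows dependence on the dimension.

\subsection{The sampling problem}

We are given independent samples $\lambda^1,\dots,\lambda^n$ from $\Pinit$, their
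images $q^i=Q(\lambda^i)$, and independent observations $y^1,\dots,y^n$ from
$\Pobs$.

\begin{definition}
A \emph{selection rule} is a randomized measurable function of $(q^i)$ and $(y^i)$
that returns $k$ distinct indices $I_1,\dots,I_k$. The minimax error is
\[
 \risk(\F)=\inf_{\text{rules}}\ \sup\
 \KL\bigl(\Law(\lambda^{I_1},\dots,\lambda^{I_k})\,\big\|\,\Pup^{\otimes k}\bigr).
\]
The supremum is over all $(\Lambda,\Pinit,Q,\Pobs)$ satisfying
Assumptions~\ref{ass:pred} and~\ref{ass:class} with the given $\dspace$, $C$
and~$\F$.
\end{definition}

As in \cite{BJW,BBW}, all decisions are made in the data space. By Pinsker's
inequality, an error of $\varepsilon$ changes the probability of every event in
$\Lambda^k$ by at most $\sqrt{\varepsilon/2}$.

\subsection{An illustrative example}\label{sec:example}

Let $\dspace=[0,1]^d$ and $z_0=0$. Let $\F_{\rm HK}(b)$ consist of the signed
distribution functions
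\[
 f(z)=\nu([0,z]),\qquad |\nu|([0,1]^d)\le b,\quad \nu(\{0\})=0 .
\]
These are the right-continuous functions that vanish at $0$ and have Hardy--Krause
variation, anchored at $0$, at most $b$ \cite{AD}. They may be smooth, or they may
jump across the faces of boxes. The minimax squared error for estimating such a
function from $n$ noisy values is $n^{-2/3}$ up to logarithms \cite{FGS}. An estimate
of that accuracy justifies about $n^{2/3}$ rejection samples. We will obtain
$n/\operatorname{polylog}n$.

\section{Discrepancy and Selection}\label{sec:method}

\subsection{Discrepancy of a class}

For $z=(z_1,\dots,z_n)\in\dspace^n$ write $f(z)=(f(z_1),\dots,f(z_n))$, and for
$w\in\R^n$ put $\|w\|_z=\sup_{f\in\F}|\ip{f(z)}w|$. The hereditary discrepancy of
$\F$ on $n$ points is
\[
 \disc_n=\sup_{z}\ \max_{S\subset\{1,\dots,n\}}\ \min_{\chi\in\{\pm1\}^S}
 \Bigl\|\sum_{t\in S}\chi_te_t\Bigr\|_z .
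\]
The method uses two relaxations of this quantity. Let $K$ range over positive
definite $n\times n$ matrices with $K_{tt}\le1$ for all $t$, and let $g$ be a
standard Gaussian vector. Define
\[
 \ell_n=\sup_z\inf_K\ \E\|K^{-1/2}g\|_z,\qquad
 \gamma_n=\sup_z\inf_K\ \sup_{f\in\F}|K^{-1/2}f(z)| .
\]
None of the three quantities changes when $\F$ is replaced by its symmetric convex
hull. The Cauchy--Schwarz inequality and $\E|\ip vg|=\sqrt{2/\pi}\,|v|$ give
\begin{equation}\label{eq:order}
 b\le\gamma_n\le2\ell_n .
\end{equation}

We use two published results. For a real matrix $B$, let $\gamma_2(B)$ be the least
value of $\max_i|u_i|$ over representations $B_{it}=\ip{u_i}{v_t}$ with $|v_t|\le1$.

\begin{theorem}[\cite{DNTT}]\label{thm:dntt}
For every norm on $\R^n$ there is an invertible matrix $U$ with $|U^{-1}e_t|\le1$ for
all $t$ and
$\E\|Ug\|\le c_1(\log n)^{5/2}\max_S\min_{\chi}\|\sum_{t\in S}\chi_te_t\|$.
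\end{theorem}

\begin{theorem}[\cite{MNT}]\label{thm:mnt}
Every real matrix $B$ with $n$ columns has, for some $j$, a $j\times j$ submatrix
$B'$ with $|\det B'|^{1/j}\ge\gamma_2(B)/(c_1\log n)$.
\end{theorem}

Apply Theorem~\ref{thm:dntt} to $\|\cdot\|_z+\varepsilon|\cdot|$, take
$K=(UU^\top)^{-1}$, and let $\varepsilon\to0$. This gives
\begin{equation}\label{eq:dntt}
 \ell_n\le c_1(\log n)^{5/2}\disc_n .
\end{equation}

\subsection{Selection by a potential}\label{sec:pot}

Put $\theta=1+\log C$ and $M=e^{2\theta}$. We first merge the two samples. Draw
independent labels $\xi_1,\dots,\xi_n\in\{0,1\}$ with $\Prob(\xi_t=1)=1/(1+M)$. Let
$z_t$ be the next unused observation if $\xi_t=1$, and the next unused predicted
sample otherwise. Given $z$, the labels are independent and
\begin{equation}\label{eq:labels}
 p_t:=\Prob(\xi_t=1\mid z)=\frac{r(z_t)}{r(z_t)+M}.
\end{equation}

Let $V:\R^n\to\R$ be a potential that depends on $z$ but not on the labels, and
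suppose that
\begin{equation}\label{eq:acc}
 a_t(w):=M^{-1}\exp\bigl(V(w)-V(w-e_t)\bigr)\le1\qquad\text{for all }w,t .
\end{equation}
Starting from a state $W_0\in\R^n$, we make one pass through the points. If
$\xi_t=1$, set $\alpha_t=0$. If $\xi_t=0$, accept the predicted sample
($\alpha_t=1$) with probability $a_t(W_{t-1})$, and otherwise set $\alpha_t=0$. Then
update
\begin{equation}\label{eq:walk}
 W_t=W_{t-1}+(\xi_t-\alpha_t)e_t .
\end{equation}
Thus $W_t-W_0$ records observed minus accepted points. In the example of
Section~\ref{sec:example}, $\|W_t-W_0\|_z$ is a Kolmogorov--Smirnov type distance
between their unnormalized EDFs.

Lemma~\ref{lem:burke} below shows that this procedure is exact when $W_0$ has the
density
\begin{equation}\label{eq:pi}
 \pi(w)\propto\exp\bigl(\ip\varphi w-V(w)\bigr),\qquad
 \varphi=(\log r(z_t))_{t\le n}.
\end{equation}
The unknown ratio therefore matters only for the starting state. It remains to
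choose $V$ so that one known law is close to $\pi$ for all admissible ratios.

\subsection{Construction of the potential}

\begin{routine}[Potential]\label{rout}
Given $z\in\dspace^n$ and a mode, do the following.
\begin{enumerate}
\item In mode I, choose a positive definite $K_0$ with diagonal at most $1$ and
$\E\|K_0^{-1/2}g\|_z\le2\ell_n$. Let $H$ consist of $0$ and of all vectors
$f(z)+a\one$, with $f\in\F$ and $|a|\le b$, whose entries are all less than
$\theta$.

In mode II, choose such a $K_0$ with $\sup_f|K_0^{-1/2}f(z)|\le2\gamma_n$ instead,
and let $H=\{0\}$.
\item Set $K=\frac12(K_0+\one\one^\top)$ and $\eta=1/(6\log n)$.
\item Return $K$ and $V=h+V_0$, where
\[
 h(w)=\sup_{v\in H}\ip vw,\qquad
 V_0(w)=\min_{\nu\succeq0}\Bigl\{\frac\eta2(w-\nu)^\top K(w-\nu)
 +\theta\ip\one\nu\Bigr\}.
\]
\end{enumerate}
\end{routine}

The term $V_0$ is a quadratic program over nonnegative weights, of the kind used in
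\cite{AAW,BBW}. Replacing $\nu$ by $\nu+e_t$ shows that $V_0(w)\le V_0(w-e_t)+\theta$.
Also $h(w)\le h(w-e_t)+\theta$, so \eqref{eq:acc} holds. The routine is measurable in
$z$: by separability all suprema can be taken over countable sets, and $K_0$ can be
the first suitable matrix in an enumeration of the rational matrices.

\begin{algo}[Discrepancy-based selection]\label{alg}
Let $n_0=\lfloor n/(2+2M)\rfloor$ and $k\le n_0$.
\begin{enumerate}
\item Merge the samples as in Section~\ref{sec:pot} and call Routine~\ref{rout}.
\item Draw $W_0\sim N(0,(\eta K)^{-1})$ and run \eqref{eq:walk} for $t=1,\dots,n$.
\item If at least $n_0$ samples are accepted, form $\lfloor n_0/k\rfloor$ consecutive
blocks of length $k$ from the first $n_0$, and return a uniformly chosen block.
\item Otherwise return the indices $1,\dots,k$.
\end{enumerate}
\end{algo}

\section{Theoretical results}\label{sec:theory}

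\subsection{Upper bounds}

The first lemma says that, from the right starting law, the accepted points have
exactly the law of the observed points.

\begin{lemma}\label{lem:burke}
Condition on $z$. Suppose that \eqref{eq:acc} holds and that $W_0$ has density
\eqref{eq:pi} and is independent of the labels. Then $(\alpha_1,\dots,\alpha_n)$ has
the same law as $(\xi_1,\dots,\xi_n)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:burke}. \end{proof}

The second lemma bounds the cost of the Gaussian start.

\begin{lemma}\label{lem:start}
Under Assumptions~\ref{ass:pred} and~\ref{ass:class}, for almost every $z$ the
potential of Routine~\ref{rout} makes \eqref{eq:pi} normalizable, and
\[
 \KL\bigl(N(0,(\eta K)^{-1})\,\|\,\pi\bigr)\le\Delta:=n^{-2}+
 \begin{cases}14\,\ell_n\sqrt{\log n}&\text{in mode I},\\
 54\,\gamma_n^2\log n&\text{in mode II}.\end{cases}
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:start}. \end{proof}

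This cost is paid once and is shared among all accepted samples, which leads to the
main result.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:pred} and~\ref{ass:class} hold and let $1\le k\le n_0$. In
the better of its two modes, Algorithm~\ref{alg} has error at most
\[
 A\,\frac kn\,(b+\log n)
 \Bigl(\min\bigl\{\ell_n\sqrt{\log n},\ \gamma_n^2\log n\bigr\}+n^{-2}\Bigr).
\]
In particular,
\begin{equation}\label{eq:main}
 \risk(\F)\le A\,\frac kn\,(b+\log n)\bigl(\disc_n\,\log^3n+n^{-2}\bigr).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\subsection{Lower bounds}

Now let $\F$ be symmetric and convex. For each $z\in\dspace^n$, the gauge of
$\{f(z):f\in\F\}$ is a norm $\|\cdot\|_{\F,z}$ on its span. The \emph{type~2 constant}
$T_n\ge1$ is the least number such that
\[
 \E\Bigl\|\sum_i\varepsilon_iv_i\Bigr\|_{\F,z}
 \le T_n\Bigl(\sum_i\|v_i\|_{\F,z}^2\Bigr)^{1/2}
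\]
for all $z$, all finite families $(v_i)$ in that span, and independent random signs
$\varepsilon_i$.

\begin{theorem}\label{thm:lower}
Let $\F$ be symmetric and convex with $b\le1$. Let $C\ge e^2$ and $1\le k\le n$, and
let $n$ exceed an absolute constant. Suppose that $f_1,\dots,f_j\in\F$ and
$z_1,\dots,z_j\in\dspace$, with $j\le n$, give a matrix $B=(f_i(z_l))$ with
$|\det B|^{1/j}\ge D>0$ whose rows have Euclidean norm at most $R\le nD$. Then
\[
 \risk(\F)\ge c\,\frac kn\,\frac{D^2}{\min\{1+R,\ T_n^2\log n\}\,\log^3n}.
\]
\end{theorem}

\begin{corollary}\label{cor:gamma}
Let $\F$ be symmetric and convex with $1/n\le b\le1$. Let $C\ge e^2$ and
$1\le k\le n_0$, and let $n$ exceed an absolute constant. Then
\[
 \frac{c}{\min\{1+b\sqrt n,\ T_n^2\}\,\log^6n}\ \le\
 \frac{\risk(\F)}{(k/n)\,\gamma_n^2}\ \le\ A\log^2n .
\]
\end{corollary}
\begin{proof} For both statements, see Appendix~\ref{app:lower}. \end{proof}

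Under its hypotheses, the corollary determines the minimax error up to logarithms in
two situations. The first is $b\le n^{-1/2}$, with no further condition on the class.
The second is that $T_n$ is at most a power of $\log n$. Balls of Hilbert spaces have
$T_n=1$. Classes whose restrictions to $n$ points are described by polynomially many
linear inequalities have $T_n=O(\sqrt{\log n})$. An example is the class of
$1$-Lipschitz functions vanishing at $z_0$ on a separable metric space of diameter at
most one.

\section{Applications}\label{sec:apps}

For convex hulls of indicator functions with fixed amplitude, we use the discrepancy
bound \eqref{eq:main}. In this section $C\ge e^2$, $1\le k\le n_0$, and $n$ is large
in terms of $d$. The upper bounds hold for every $C\ge1$.

\subsection{Log-ratios that are signed distribution functions}

\begin{theorem}\label{thm:hk}
For every $d\ge1$ and $b\ge1$,
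\[
 c\,\frac kn\,(\log n)^{-3}\le\risk(\F_{\rm HK}(b))
 \le A_d\,b^2\,\frac kn\,(\log n)^{d+7/2}.
\]
\end{theorem}
\begin{proof}
On a finite set, each member of the class is $b$ times a symmetric convex combination
of indicators of orthants $\{z:z\succeq x\}$. Orthants have discrepancy
$O_d((\log n)^{d-1/2})$ on at most $n$ points \cite{Nik}, so \eqref{eq:main} gives the
upper bound. For the lower bound, apply Theorem~\ref{thm:lower} to $\F_{\rm HK}(1)$
with $j=D=R=1$.
\end{proof}

For these ratios, then, not knowing either measure costs at most a polylogarithmic
factor in the number of samples, in every fixed dimension. The predicted distribution
may be discrete or singular.

\subsection{Log-ratios that are threshold networks}

Let $\F_{\rm net}$ consist of the finite sums $\sum_ia_i\mathbb I(z\in H_i)$ on
$[0,1]^d$, where $\sum_i|a_i|\le1$ and each $H_i$ is an open or closed half-space not
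containing $z_0=0$. Up to constants, these are the networks with one hidden layer of
threshold units and total outer weight at most one.

\begin{theorem}\label{thm:net}
For every $d\ge2$,
\[
 c_d\,k\,n^{-\frac{d+1}{2d}}(\log n)^{-3}\le\risk(\F_{\rm net})
 \le A_d\,k\,n^{-\frac{d+1}{2d}}(\log n)^4 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:net}. \end{proof}

For comparison, the metric entropy of this class \cite{SX} corresponds to the squared
estimation error $n^{-(d+1)/(2d+1)}$ \cite{YB}. In the plane, estimation justifies
about $n^{3/5}$ samples. The largest number that can be selected with bounded
divergence is $n^{3/4}$ up to logarithms. Comparing the two theorems, jumps along
coordinate hyperplanes cost only logarithms, while jumps in arbitrary directions cost
a power of $n$.

\section{Conclusions}\label{sec:conc}

Comparing empirical distributions can produce samples from the update that are more
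accurate than estimation rates for the ratio would suggest. The error is bounded by
the hereditary discrepancy of the ratio class, and this bound is sharp up to
logarithms for the two classes of Section~\ref{sec:apps}.

Several limitations remain. The class must be known, and the ratio may not vanish,
although the bounds are polynomial in $b$. The lower bounds concern Kullback--Leibler
divergence and rules that see only outputs and observations, and their proof uses
discrete predicted distributions. We have not identified the minimax error for every
convex class at fixed amplitude. Finally, the logarithms and the constant $M$ are not
optimized, and we have not studied the computational cost of Routine~\ref{rout} or
tested it numerically.

\appendix

\section{Proof of Lemma \ref{lem:burke}}\label{app:burke}

By \eqref{eq:acc} and \eqref{eq:pi}, $\pi(w-e_t)=\pi(w)Ma_t(w)/r(z_t)$. By
\eqref{eq:labels}, $p_t/(1-p_t)=r(z_t)/M$. Hence
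\begin{equation}\label{eq:balance}
 p_t\,\pi(w-e_t)=(1-p_t)\,a_t(w)\,\pi(w).
\end{equation}
Suppose that $W_{t-1}$ has density $\pi$ and is independent of
$\alpha_1,\dots,\alpha_{t-1}$, as is the case for $t=1$. The label $\xi_t$ is
independent of all these variables. Conditionally on the earlier decisions, the joint
density of $W_t=w$ and $\alpha_t=1$ is
\[
 (1-p_t)\,a_t(w+e_t)\,\pi(w+e_t)=p_t\,\pi(w).
\]
That of $W_t=w$ and $\alpha_t=0$ is
\[
 p_t\,\pi(w-e_t)+(1-p_t)(1-a_t(w))\,\pi(w)=(1-p_t)\,\pi(w).
\]
Both equalities follow from \eqref{eq:balance}. So $W_t$ has density $\pi$, $\alpha_t$
is Bernoulli$(p_t)$, and the two are independent of each other and of the earlier
decisions. Induction completes the proof. \qed

\section{Proof of Lemma \ref{lem:start}}\label{app:start}

Expanding the square in the definition of $V_0$ gives
$V_0(w)=\frac\eta2w^\top Kw-\Phi(\eta Kw)$, where
\[
 \Phi(u)=\max_{\nu\succeq0}\Bigl\{\ip\nu{u-\theta\one}-\frac\eta2\nu^\top K\nu\Bigr\}\ge0 .
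\]

\paragraph{Step 1: a Gaussian integral.}
We claim that every vector $\psi\preceq(\theta-1)\one$ satisfies
\begin{equation}\label{eq:gauss}
 \E\exp\Phi\bigl(\psi+\sqrt\eta\,K^{1/2}g\bigr)\le1+n^{-2}.
\end{equation}
Let $G=\{x:\sqrt\eta\,K^{1/2}x\preceq\one\}$. Since $K_{tt}\le1$, we have
$\Prob(g\notin G)\le ne^{-1/(2\eta)}=n^{-2}$. If $g$ is at distance $\rho$ from $G$,
then
\[
 \Phi\bigl(\psi+\sqrt\eta\,K^{1/2}g\bigr)
 \le\max_\nu\Bigl\{\rho\sqrt\eta\,|K^{1/2}\nu|-\frac\eta2|K^{1/2}\nu|^2\Bigr\}
 \le\frac{\rho^2}2 .
\]
Write $\Prob(g\notin G)=\Prob(g_1>\beta)$. This probability is at most $1/9$, so
$\beta>1$. The Gaussian isoperimetric inequality \cite[Section~1.1]{LT} gives
\[
 \Prob(\rho>x)\le\Prob(g_1>\beta+x)\le n^{-2}e^{-\beta x-x^2/2},\qquad x\ge0 .
\]
Therefore $\E e^{\rho^2/2}\le1+n^{-2}\int_0^\infty xe^{-\beta x}\,dx\le1+n^{-2}$, which
proves \eqref{eq:gauss}.

\paragraph{Step 2: the divergence.}
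Put $\psi=0$ in mode I and $\psi=\varphi$ in mode II. For almost every $z$,
predictability gives $\varphi\preceq(\theta-1)\one$, so $\psi\preceq(\theta-1)\one$ and
$\varphi-\psi\in H$. In particular $\ip\varphi w-h(w)\le\ip\psi w$.

Let $W\sim N(0,(\eta K)^{-1})$. With respect to the law of $W$, the density of $\pi$ is
\[
 Z^{-1}\exp\bigl(\ip\varphi w-h(w)+\Phi(\eta Kw)\bigr),
\]
where $Z$ is the normalizing constant. Tilting by $e^{\ip\psi W}$ shifts the mean of
$\eta KW\sim N(0,\eta K)$ to $\psi$. So \eqref{eq:gauss} yields
\[
 Z\le\E\exp\bigl(\ip\psi W+\Phi(\eta KW)\bigr)
 \le(1+n^{-2})\exp\Bigl(\frac{|K^{-1/2}\psi|^2}{2\eta}\Bigr)<\infty .
\]
Since $\E W=0$ and $\Phi\ge0$,
\[
 \KL(\Law W\,\|\,\pi)\le\E h(W)+\frac{|K^{-1/2}\psi|^2}{2\eta}+n^{-2}.
\]

\paragraph{Step 3: the two modes.}
The matrices $2K_0^{-1}-K^{-1}$ and $2K-\one\one^\top$ are positive semidefinite, and
the second fact gives $|K^{-1/2}\one|\le\sqrt2$. By Jensen's inequality, the expected
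seminorm of a centered Gaussian vector increases with its covariance. In mode I,
\eqref{eq:order} thus gives
\[
 \E h(W)\le\eta^{-1/2}\sqrt2\,(2\ell_n+b)\le14\,\ell_n\sqrt{\log n}.
\]
In mode II, $h=0$ and $|K^{-1/2}\varphi|\le\sqrt2\,(2\gamma_n+b)\le3\sqrt2\,\gamma_n$.
The bound $54\,\gamma_n^2\log n$ follows. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $\mu=\Pobs$.

\paragraph{Step 1: reduction to the data space.}
For a tuple $i$ of $k$ distinct indices, let $\kappa_i(x_1,\dots,x_k)$ be the
probability that the rule returns $i$ when $(q^{i_1},\dots,q^{i_k})=x$, with all other
inputs integrated out. Put $\kappa=\sum_i\kappa_i$. The selected outputs have density
$\kappa$ with respect to $\Ppred^{\otimes k}$. The selected parameters have density
$\kappa(Q(\lambda_1),\dots,Q(\lambda_k))$ with respect to $\Pinit^{\otimes k}$. Hence the
error equals the divergence of the law of the selected outputs from $\mu^{\otimes k}$.

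\paragraph{Step 2: comparison with the observations.}
Given $z$, the decisions $\alpha$ are obtained from $W_0$ by a Markov kernel. By
Lemma~\ref{lem:burke}, this kernel maps $\pi$ to the conditional law of $\xi$. Data
processing and Lemma~\ref{lem:start} give
\begin{equation}\label{eq:joint}
 \KL\bigl(\Law(z,\alpha)\,\|\,\Law(z,\xi)\bigr)\le\Delta .
\end{equation}
List the first $n_0$ points $z_t$ with $\alpha_t=1$. If there are fewer, complete the
list by independent draws from $\mu$; this is done only for the analysis. The same
operation applied to $(z,\xi)$ produces the law $\mu^{\otimes n_0}$. So the completed
list has divergence at most $\Delta$ from $\mu^{\otimes n_0}$.

Divergence from a product measure is superadditive over blocks, and it is convex. The
law $\tilde\rho$ of a uniformly chosen block therefore satisfies
\begin{equation}\label{eq:block}
 \KL(\tilde\rho\,\|\,\mu^{\otimes k})\le\frac{\Delta}{\lfloor n_0/k\rfloor}
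 \le A\,\frac kn\,\Delta .
\end{equation}

\paragraph{Step 3: too few acceptances.}
Let $\delta=\Prob(\sum_t\alpha_t<n_0)$ and $a=n/(16+16M)$. Chernoff's bound gives
$\Prob(\sum_t\xi_t<n_0)\le e^{-2a}$. Apply the variational formula for the divergence in
\eqref{eq:joint} to $a$ times the indicator of this event. We obtain
$a\delta\le\Delta+\log(1+e^{-a})$. Since $\Delta\ge n^{-2}$, it follows that
\begin{equation}\label{eq:delta}
 \delta\le A\Delta/n,\qquad \delta\log(1/\delta)\le A\Delta(\log n)/n .
\end{equation}

The law of the selected outputs is $\rho=(1-\delta)\rho_0+\delta\rho_1$, and
$\tilde\rho=(1-\delta)\rho_0+\delta\tilde\rho_1$ with the same $\rho_0$. The divergence
of a two-component mixture is at most the mixture of the divergences, and it is smaller
by at most the binary entropy of $\delta$. Hence
\[
 \KL(\rho\,\|\,\mu^{\otimes k})\le\KL(\tilde\rho\,\|\,\mu^{\otimes k})
 +\delta\log(e/\delta)+\delta\KL(\rho_1\,\|\,\mu^{\otimes k}).
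\]
Here $\rho_1$ is the law of $(q^1,\dots,q^k)$ conditioned on an event of probability
$\delta$. Thus $\rho_1\le\delta^{-1}\Ppred^{\otimes k}$. As $r\ge e^{-2b}$, we get
$\KL(\rho_1\,\|\,\mu^{\otimes k})\le\log(1/\delta)+2bk$. With \eqref{eq:block} and
\eqref{eq:delta}, the error is at most $A(k/n)(b+\log n)\Delta$. This is the first
assertion, and \eqref{eq:dntt} gives \eqref{eq:main}. \qed

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:gamma}}\label{app:lower}

We fix the observed measure and perturb the predicted measure by many small random
steps. A selected point must belong to the predicted sample, so it is correlated with
the steps. A draw from the observed measure is not.

By Hadamard's inequality, $D\le R$ and $D^2\le j$. Since $B$ is invertible, the points
$z_0,z_1,\dots,z_j$ are distinct.

\paragraph{Step 1: a well-conditioned set of points.}
Let $G=B^\top B$. Choose $S\subset\{z_1,\dots,z_j\}$ to maximize
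$(2/D^2)^{|S|}\det G_S$, where $G_S$ is the principal submatrix and the empty set has
value $1$. The maximum is at least $2^j$. The diagonal entries of $G$ are at most
$jR^2$, so $2^j\le(2n^3)^{|S|}$, that is, $|S|\ge j/\log_2(2n^3)$. Comparing $S$ with
$S\setminus\{z\}$ shows that $(G_S^{-1})_{zz}\le2/D^2$ for each $z\in S$.

Let $u_i\in\R^S$ be the restriction of $f_i$ to $S$, and put $u_i^*=G_S^{-1}u_i$. Then
\begin{equation}\label{eq:dual}
 \sum_{i=1}^ju_i^*u_i^\top=I,\qquad \sum_{i=1}^ju_i^*(z)^2\le\frac2{D^2}\quad(z\in S).
\end{equation}
Extend all these vectors by $0$ at $z_0$.

\paragraph{Step 2: the inverse problems.}
Let $\mu(z)=1/(8n)$ for $z\in S$, and put the remaining mass at $z_0$. Then
\begin{equation}\label{eq:mass}
 \mu(S)/j\ge c/(n\log n).
\end{equation}
For $f\in\R^S$, extended by $f(z_0)=0$, let $P_f\propto e^f\mu$. Call $f$
\emph{admissible} if it is the restriction of a member of $\F$. Take $\Pobs=\mu$, let
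$\Pinit$ be uniform on $[0,1]$, and let $Q$ push it forward to $P_f$. For admissible
$f$, we have $\log r=-f+\text{const}$ and $r\le e^2$, so both assumptions hold. Moreover
$P_f(z)\le1/(2n)$ on $S$.

Fix a rule with error at most $k\varepsilon$ on all these problems, and let $X$ be a
uniformly chosen one of its $k$ selected outputs. By data processing, superadditivity and
convexity,
\begin{equation}\label{eq:one}
 \KL(\Law_fX\,\|\,\mu)\le\varepsilon\qquad\text{for every admissible }f .
\end{equation}
If some admissible $f$ has $\Prob_f(X\in S)<\mu(S)/2$, then
$\varepsilon\ge\mu(S)/8\ge cD^2/(n\log n)$ and the theorem follows. So assume that
$\Prob_f(X\in S)\ge\mu(S)/2$ for all admissible $f$.

Let $N_z$ be the number of predicted samples equal to $z$, and put
$\zeta_z=N_z-nP_f(z)$ for $z\in S$. Since $N_X\ge1$, admissible $f$ satisfy
\begin{equation}\label{eq:pos}
 \E_f\bigl[\zeta_X\,\mathbb I(X\in S)\bigr]\ge\mu(S)/4 .
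\end{equation}

\paragraph{Step 3: extracting a derivative.}
Let $L=\lceil5\log_2n\rceil$. Bernstein's inequality gives
$|p'(0)|\le L\max_{[-1,1]}|p|$ for polynomials of degree at most $L$. By the Hahn--Banach
theorem, $p\mapsto p'(0)$ is integration against a signed measure on $[-1,1]$ of total
variation $\Omega\le L$. Taking its odd part, we may assume that this measure is odd.
Hence there are a symmetric random variable $x\in[-1,1]$ and an odd function $\omega$ with
$|\omega(x)|=\Omega$ such that $\E\,\omega(x)p(x)=p'(0)$ for all these polynomials.

Let $f$ be admissible, let $v\in\R^S$ satisfy $0<|v|\le1/4$, and let $Y$ be a function of
$X$ bounded by $Y_0$. We claim that
\begin{equation}\label{eq:deriv}
 \Bigl|\E\bigl[\omega(x)\,\E_{f+xv}Y\bigr]-\E_f\bigl[Y\ip v\zeta\bigr]\Bigr|
 \le8LY_0|v|\,2^{-L}.
\end{equation}
Put $\bar v=v-\int v\,dP_f$, so that $\int\bar v^2\,dP_f\le|v|^2/(2n)$. The observations
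have a fixed law, and therefore $\E_{f+yv}Y=\E_f[Y\mathcal L_y]$ with
\[
 \mathcal L_y=\exp\Bigl(y\sum_{i=1}^n\bar v(q^i)\Bigr)\Big/
 \Bigl(\int e^{y\bar v}\,dP_f\Bigr)^n .
\]
For complex $y$ with $|y|\le1/(2|v|)$, we have $|y\bar v|\le1$. The inequality
$|e^w-1-w|\le|w|^2$ for $|w|\le1$ then gives $|\int e^{y\bar v}dP_f-1|\le1/(8n)$, and
likewise with $\operatorname{Re}y$ in place of $y$. Consequently
\[
 \E_f|\mathcal L_y|\le\Bigl(\frac{1+1/(8n)}{1-1/(8n)}\Bigr)^n\le2 .
\]
So $y\mapsto\E_f[Y\mathcal L_y]$ is analytic on this disc and bounded by $2Y_0$. Its
derivative at $0$ is $\E_f[Y\ip v\zeta]$. By Cauchy's estimates, it differs on $[-1,1]$
from its Taylor polynomial of degree $L$ by at most
$2Y_0\sum_{l>L}(2|v|)^l\le8Y_0|v|2^{-L}$. This proves \eqref{eq:deriv}.

\paragraph{Step 4: the random perturbation.}
Let $x_1,\dots,x_s$ be copies of $x$ and let $i_1,\dots,i_s$ be uniform on
$\{1,\dots,j\}$, all independent. Define
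\[
 F=\tau\sum_{a=1}^sx_au_{i_a},\qquad \Psi=\sum_{a=1}^s\omega(x_a)\,u^*_{i_a}.
\]
We use one of two choices of $\tau$ and $s$.
\begin{enumerate}
\item[(a)] Take $\tau=1/(4+4R)$ and $s=\lfloor1/\tau\rfloor$, and put $p_*=0$.
\item[(b)] Take $\tau=1/(4R)$ and $s=\lfloor c_2/(\tau^2T_n^2\log n)\rfloor$ with $c_2$
small, and put $p_*=n^{-5}$. This choice is used only if $R>1$ and $s\ge1$.
\end{enumerate}
In both cases $\tau R\le1/4$ and $s\tau^2\le1$. Also, $F$ is admissible with probability at
least $1-p_*$, and so is $F$ with one term omitted. In case (a) this follows from
convexity. In case (b), condition on the indices and on the $|x_a|$. The expected gauge
of the sum is then at most $T_n\tau\sqrt s$. Kahane's inequality \cite[Theorem~4.7]{LT}
bounds its $L^p$ norm by $c\sqrt p\,T_n\tau\sqrt s$, and Markov's inequality with
$p=5\log n$ gives the claim. In case (b) we will also use $1/D\le4n\tau$ and
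$s\tau^2D^2/j\ge1/(16n^3)$, both of which follow from $R\le nD$.

Run the rule with predicted measure $P_F$. By symmetry,
$\E\Psi(X)=s\,\E[\omega(x_1)u^*_{i_1}(X)]$. Condition on $f=\tau\sum_{a\ge2}x_au_{i_a}$,
which is independent of $(x_1,i_1)$. If $f$ is admissible, apply \eqref{eq:deriv} with
$v=\tau u_i$, $Y=u_i^*(X)$ and $Y_0=\sqrt2/D$, and average over $i$. (If $u_i=0$, then
$Y=0$ and there is nothing to estimate.) By \eqref{eq:dual} and \eqref{eq:pos}, the main
term is
\[
 \frac\tau j\,\E_f\Bigl[\sum_iu_i^*(X)\ip{u_i}\zeta\Bigr]
 =\frac\tau j\,\E_f\bigl[\zeta_X\,\mathbb I(X\in S)\bigr]\ge\frac{\tau\mu(S)}{4j}.
\]
The remainder is at most $12L\tau(R/D)2^{-L}\le12L\tau n^{-4}$.

We always have $|\omega(x_a)u^*_{i_a}(X)|\le\sqrt2L/D$. So discarding an event of
probability at most $p_*$ costs $O(L\tau n^{-4})$ per term. By \eqref{eq:mass}, all these
errors are negligible for large $n$, and
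\begin{equation}\label{eq:signal}
 \E\bigl[\Psi(X)\,\mathbb I(F\text{ admissible})\bigr]\ge\frac{s\tau\mu(S)}{6j}.
\end{equation}

\paragraph{Step 5: the divergence.}
Let $\sigma=\tau D^2/(48L^2)$. Then $\sigma\Omega|u_i^*(z)|\le1$. Using
$\cosh y\le1+y^2$ for $|y|\le1$ and \eqref{eq:dual}, we obtain for $z\in S$
\[
 \E e^{\sigma\Psi(z)}\le\exp\Bigl(\frac{2s\sigma^2L^2}{jD^2}\Bigr)
 =\exp\Bigl(\frac{\sigma s\tau}{24j}\Bigr)\le1+\frac{\sigma s\tau}{12j}.
\]
The last step uses $s\tau^2D^2\le j$. For each realization of the steps with $F$
admissible, \eqref{eq:one} and the variational formula give
\[
 \varepsilon\ge\sigma\,\E_F\Psi(X)-\sum_{z\in S}\mu(z)\bigl(e^{\sigma\Psi(z)}-1\bigr).
\]
Integrate this over the event that $F$ is admissible. By \eqref{eq:signal},
\[
 \varepsilon\ge\mu(S)\Bigl(\frac{\sigma s\tau}{12j}-p_*\Bigr)
 =\mu(S)\Bigl(\frac{s\tau^2D^2}{576L^2j}-p_*\Bigr)\ge\frac{c\,s\tau^2D^2}{n\log^3n}.
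\]
Choice (a) gives $s\tau^2\ge c/(1+R)$, and choice (b) gives $s\tau^2\ge c/(T_n^2\log n)$.
If choice (b) is unavailable, then $1+R$ is at most a constant times $T_n^2\log n$, so (a)
suffices. This proves Theorem~\ref{thm:lower}. \qed

\paragraph{Proof of Corollary \ref{cor:gamma}.}
The upper bound follows from Theorem~\ref{thm:upper}, because $\gamma_n\ge b\ge1/n$.

For the lower bound, choose $z$ at which the infimum defining $\gamma_n$ is at least
$\gamma_n/2$. Let the rows of $B_0$ form a finite Euclidean $\varepsilon$-net of
$\{f(z):f\in\F\}$. Take an optimal representation of $B_0$, and let $K$ be the average of
the identity and the Gram matrix of the vectors $v_t$. This choice of $K$ shows that
$\gamma_n/2\le\sqrt2\,(\gamma_2(B_0)+\varepsilon)$. For small $\varepsilon$,
Theorem~\ref{thm:mnt} then provides a square submatrix with $D=c\gamma_n/\log n$. Its rows
have norm at most $R=b\sqrt n$, and $R\le nD$ for large $n$ by \eqref{eq:order}. Now apply
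Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:net}}\label{app:net}

Half-spaces have discrepancy $O_d(n^{1/2-1/(2d)})$ on at most $n$ points of $\R^d$
\cite{Mat}, so the upper bound follows from \eqref{eq:main}.

For the lower bound, let $m=\lfloor n^{1/d}\rfloor$ and take the $j=m^d$ points of the grid
$\{1/m,2/m,\dots,1\}^d$. Put $\delta=1/(2m\sqrt d)$. Let $u$ be uniform on the part of the
unit sphere with positive coordinates, and let $t$ be independent and uniform on
$(0,\sqrt d)$. Let $v\in\R^j$ be the restriction to the grid of
\[
 \mathbb I(\ip uz>t)-\mathbb I(\ip uz>t+\delta).
\]
Neither half-space contains the origin, so $v/2$ is the restriction of a member of
$\F_{\rm net}$. Some coordinate of $u$ is at least $d^{-1/2}$, and every grid line in that
direction has at most one point in the slab. Hence $|v|^2\le m^{d-1}$.

For $x\in\R^j$ let $\hat x(y)=\sum_zx_ze^{-\mathrm i\ip yz}$. Slabs with
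$t\notin(0,\sqrt d)$ miss the grid. Plancherel's theorem in the variable $t$ therefore gives
\[
 \int_0^{\sqrt d}\ip vx^2\,dt
 =\frac1{2\pi}\int_\R|\hat x(\rho u)|^2\,\frac{4\sin^2(\rho\delta/2)}{\rho^2}\,d\rho
 \ge c\,\delta^2\int_0^{2\pi m\sqrt d}|\hat x(\rho u)|^2\,d\rho .
\]
Average over $u$ and pass from polar to Cartesian coordinates. The region of integration
contains the period cell $[0,2\pi m]^d$, over which $|\hat x|^2$ integrates to
$(2\pi m)^d|x|^2$. Thus
\[
 \E\ip vx^2\ge c_d\,\delta^2\,m^{-(d-1)}\,m^d\,|x|^2\ge c_d\,|x|^2/m .
\]

A matrix whose rows are $j$ independent copies of $v$ has expected squared determinant
$j!\det\E vv^\top\ge(c_d\,j/m)^j$. So some realization, divided by $2$, satisfies the
hypotheses of Theorem~\ref{thm:lower} with $D^2=c_dm^{d-1}$ and $R=m^{(d-1)/2}$. Then
$D^2/(1+R)\ge c_d\,n^{1/2-1/(2d)}$, which gives the lower bound. \qed

\end{document}
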